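# Minimax Detection of Break-Points in High-Dimensional Time Series with Smooth Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $p$ time series of length $n$ has its own unknown trend of Hölder smoothness $\alpha$, and at most $s$ of them jump at a common date. We determine, up to constants and for every $s$, the smallest jump that can be detected when $p\le n^\nu$ with $\nu<4\alpha$. The trends move the sparsity transition from $\sqrt p$ to $p^{(\alpha+1)/(2\alpha+1)}$, and the rate continues to depend on $s$ beyond that point. The optimal test multiplies jump estimates taken at different bandwidths. At a known date, no test based on a single kernel and bandwidth is optimal for all $s$. Our test adapts to $s$, allows temporal and weak cross-sectional dependence, and needs only two moments. The lower bound matches the moments of a jump with those of log-periodic trends.

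*MSC 2020 subject classifications:* 62G10, 62C20, 62M10.
*Keywords and phrases:* high-dimensional time series, change-points, smooth trends, minimax testing, moment matching, heavy tails.

## 1. Introduction

A policy change or a common shock may shift many series at once, each by too little to be noticed on its own. Pooling the series can reveal such a break. If every series also drifts, however, pooling accumulates the smoothing bias of all the unaffected series. We ask how much can still be gained.

We use the model of Chen, Wang and Wu [4],
$$Y_t=f(t/n)+\sum_{i=1}^{K_0}\gamma^{(i)}\mathbf 1\{t>\tau_i\}+\epsilon_t,\qquad \epsilon_t=\sum_{i\ge0}A_i\eta_{t-i},\qquad 1\le t\le n.\tag{1.1}$$
Here $f=(f_1,\dots,f_p)^\top$ consists of unknown $\alpha$-smooth trends, the $\gamma^{(i)}\in\mathbb R^p$ are jumps, and the $\eta_t$ are i.i.d. vectors with mean zero and identity covariance.

For $\alpha=2$, [4] tests for breaks with the maximum of local linear gap estimates. Its conditions for finding a break require some series to jump by much more than $n^{-2/5}\log^{3/5}(np)$. Its aggregation step pools only series that are individually significant. This leaves open which breaks can be found by any method.

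To give the answer, for $1\le s\le p$ and $\ell\ge1$ put
$$q=2+\frac1\alpha,\qquad \bar s=\frac sp,\qquad M=\log\frac{ep}{s},\qquad \Xi=\frac{\ell M}{p\bar s^{\,q}},$$
$$\Lambda(s,\ell)=\frac{\log^2(1+\Xi^{1/4})}{M}+\frac{\ell}{s},\qquad \rho(s,\ell)=\sqrt s\,\Big(\frac{\Lambda(s,\ell)}{n}\Big)^{\alpha/(2\alpha+1)}.\tag{1.2}$$
We prove that the minimax separation rate for an $s$-sparse jump, in Euclidean norm, is $\rho(s,\log n)$ when the date is unknown and $\rho(s,1)$ when it is known.

Jumps in one smooth function are a classical subject; see [17, 20]. In high dimensions, the minimax theory known to us concerns piecewise constant means [6, 16, 18, 22]. The closest result is that of Liu, Gao and Samworth [16], who find a transition at $s\asymp(p\log\log n)^{1/2}$. Heavy tails are treated in [15]. The $\ell^2$ moving sum test for dependent data [13] and its recent multiscale version [14] also take the mean to be constant between breaks. In sparse additive detection [8], the smooth functions are the signal and the null hypothesis is simple. Here they are a nuisance, present in all $p$ series under both hypotheses.

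Our problem is thus one of testing an imprecise null hypothesis [2, 10, 11]. Lower bounds for such problems commonly match moments [1, 12], often through Chebyshev polynomials [21]. The difficulty here is that the moments are tensors involving all time scales. We construct a curve of smooth trends, with a Chebyshev polynomial of degree $i$ at the $i$th dyadic scale, whose continuation passes through the jump.

The idea behind the test is as follows. A gap estimate with bandwidth $h$ has bias of order $h^\alpha$ and variance of order $1/(nh)$. For a product of $k$ independent estimates, both orders depend only on $h_1\cdots h_k$. Averaging over bandwidth tuples with the same product therefore lowers the variance without raising the bias. Products of independent estimates are familiar from U-statistic tests [9, 23], and a related balancing of resolution levels appears in [19]. We control the products with Catoni's influence function [3], which [4] uses for covariance estimation.

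In summary, we obtain (i) a lower bound for every sparsity, (ii) a matching test that adapts to $s$ under dependence and two moments, (iii) recovery of multiple breaks at the same signal strength, and (iv) a proof that a single bandwidth does not suffice. Section 2 describes the procedure and Section 3 states the theorems. The proofs are in the appendices. We report no numerical experiments.

## 2. Model and test procedure

Write $|v|_2$ for the Euclidean norm of a vector or tensor, $|v|_0$ for its number of nonzero entries, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. The fixed constants $\alpha,L,\nu,\kappa,\sigma$ are those of Section 3. Generic constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, may depend on them but not on $n,p,s,\ell$. Put
$$R=\lceil\alpha\rceil,\qquad B=8R,\qquad \zeta=\frac{4\alpha-\nu}{4\alpha+2},\qquad \delta(\lambda)=(\lambda/n)^{1/q}.$$
Then $\rho(s,\ell)=\sqrt s\,\delta(\Lambda)$.

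Given a set $\mathcal T$ of candidate dates, we test
$$\mathcal H_0:K_0=0\quad\text{against}\quad \mathcal H_A(s,\rho):K_0=1,\ \tau_1\in\mathcal T,\ |\gamma^{(1)}|_0\le s,\ |\gamma^{(1)}|_2\ge\rho .$$
The *risk* of a test is its largest type I error plus its largest type II error, over all admissible trends and jumps. For an *unknown date*, take $\mathcal T=\mathbb Z\cap[n/4,3n/4]$ and $\ell_{\mathcal T}=\log n$. For a *known date*, take $\mathcal T=\{\lfloor n/2\rfloor\}$ and $\ell_{\mathcal T}=1$.

The tests below are defined at a date $t$, for an integer $1\le\ell\le\ell_n:=\lceil(\nu+2)\log n\rceil$. They use two large constants $C_1,C_2\ge2$.

**2.1. Gap statistics.** For integers $k,w\ge1$ and $1\le m\le k$, let
$$J_m=\{t+(k+2m-2)w+1,\dots,t+(k+2m-1)w\},$$
$$D_{j,m}(w)=\frac1w\sum_{u\in J_m}\sum_{r=0}^R(-1)^r\binom Rr Y_{u-4kwr,\,j}.\tag{2.1}$$
Only the terms with $r=0$ lie after $t$. Thus (2.1) gives $k$ estimates of the jump of series $j$ at $t$, computed from disjoint blocks.

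**2.2. Counting tests.** These tests, of median-of-means type, handle jumps that are large in individual series. For $1\le r\le p$ set
$$H_r=\log(ep/r)+\ell/r,\qquad \delta_r=\delta(C_1H_r),\qquad k=\lceil8\kappa H_r\rceil .$$
Let $w$ be the largest integer with $L(4kw/n)^\alpha\le\delta_r/8$, and let $N_j=\#\{m:|D_{j,m}(w)|\ge\delta_r/2\}$. The $r$th counting test rejects if the $r$ largest $N_j$ sum to at least $rk/2$.

**2.3. Aggregation across bandwidths.** Given $s$, let $k$ be the smallest even integer with $k\ge\max(2,\log\Xi)$, and put
$$\lambda_s=k^2\,\Xi^{1/k}/M .$$
Call $s$ *pooled* if $s\ge\ell$ and $C_2\lambda_s\le k$. For such $s$ put $\lambda=C_2\lambda_s$ and $\delta=\delta(\lambda)$. Let $w_0$ be the largest integer power of $B$ with $L(4kw_0/n)^\alpha\le\delta/8$, and let $w_i=w_0B^{-i}$. Set
$$i_*=\Big\lceil\frac{M}{\alpha k\log B}\Big\rceil,\qquad z=\Big\lfloor\frac{\zeta M}{kB\log B}\Big\rfloor\le i_* .$$
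Let $\mathcal I$ consist of the tuples $(i_1,\dots,i_k)$ with $i_m=i_*+e_m-e_{m-1}$, where $e_0=e_k=0$ and $e_1,\dots,e_{k-1}\in\{0,\dots,z\}$. There are $(z+1)^{k-1}$ tuples, each with sum $ki_*$. Define
$$U_j=\frac1{|\mathcal I|}\sum_{\mathbf i\in\mathcal I}\prod_{m=1}^k\frac{D_{j,m}(w_{i_m})}{\delta},\qquad S=\sum_{j=1}^p\phi\Big(\frac{\ell}{s}U_j\Big).\tag{2.2}$$
Here $\phi$ is odd, equals $-\log(1-x+x^2/2)$ on $[0,1]$, and equals $\log2$ on $[1,\infty)$. It is 1-Lipschitz and satisfies
$$|\phi|\le\log 2,\qquad e^{\pm\phi(x)}\le1\pm x+x^2/2.\tag{2.3}$$
The *product test* rejects if $S\ge(\kappa+3)\ell$. Summing over $e_1,\dots,e_{k-1}$ in turn computes $U_j$ from the gap statistics in $O(k(z+1)^2)$ operations.

**2.4. Test procedure and break dates.** Let $\Psi_{t,s}=1$ if some counting test rejects at $t$, or if $s$ is pooled and its product test rejects at $t$. Otherwise let $\Psi_{t,s}=0$. Let $bn$ be the largest value of $4Rkw$ among all the statistics used.

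*Step 1.* With $\ell=\ell_n$, form $\mathcal A=\{bn\le t\le n-bn:\max_s\Psi_{t,s}=1\}$. Reject $\mathcal H_0$ if $\mathcal A\ne\emptyset$.

*Step 2.* Record the smallest element of $\mathcal A$, and delete all elements within $2bn$ of it. Repeat until none remain. Call the recorded dates $\hat\tau_1<\dots<\hat\tau_{\hat K_0}$.

## 3. Main theorems

**Assumption 3.1** (Smoothness). For some $\alpha,L>0$, all $j$ and all $x,y\in[0,1]$,
$$|f_j^{(R-1)}(x)-f_j^{(R-1)}(y)|\le L|x-y|^{\alpha-R+1}.$$

**Assumption 3.2** (Dimension). $p\le n^\nu$ for some $0<\nu<4\alpha$.

**Assumption 3.3** (Cross-sectional dependence). For some $\kappa\ge1$ and all measurable $h_j:\mathbb R^n\to[0,\infty)$,
$$\mathbb E\prod_{j=1}^p h_j(\epsilon_{\cdot,j})^{1/\kappa}\le\prod_{j=1}^p\{\mathbb Eh_j(\epsilon_{\cdot,j})\}^{1/\kappa}.$$

**Assumption 3.4** (Temporal dependence). For some $\sigma>0$ and $\beta\ge17\kappa(\nu+1)/\zeta$, the rows of the matrices $A_i$ satisfy $\sum_{i\ge m}|A_{i,j,\cdot}|_2\le\sigma(m\vee1)^{-\beta}$ for all $j$ and $m\ge0$.

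Assumption 3.4 has the form used in [4] and holds under uniform geometric decay. We have not optimized $\beta$.

**Example 1.** Assumption 3.3 holds with $\kappa=1$ for independent series. It also holds in the following cases.

(a) The coordinates of $\eta_t$ are independent, and each coordinate process enters at most $\kappa$ series. The assumption is then Finner's inequality [7].

(b) The noise is Gaussian, and its spectral density matrix satisfies $F(\omega)\preceq\kappa\operatorname{diag}F(\omega)$. The covariance matrix $T$ of $(\epsilon_{\cdot,1},\dots,\epsilon_{\cdot,p})$ then satisfies $T\preceq\kappa\operatorname{diag}(T_{11},\dots,T_{pp})$. Under this condition, the required inequality is Theorem 1 of [5].

**Theorem 1** (Lower bound). *Let Assumptions 3.1 and 3.2 hold, and let the $\epsilon_{t,j}$ be i.i.d. $N(0,\sigma^2)$. For each $\xi\in(0,1)$ there is $c_\xi>0$ such that, for all large $n$, all $1\le s\le p$ and either choice of $\mathcal T$, every test against $\mathcal H_A(s,c_\xi\rho(s,\ell_{\mathcal T}))$ has risk at least $1-\xi$.*

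**Theorem 2** (Upper bound). *Under Assumptions 3.1–3.4, there are $C_1,C_2,C$ such that the following holds for all large $n$. We have $b\lesssim(\log n/n)^{1/(2\alpha+1)}$, and for all $s\le p$, $\ell\le\ell_n$ and $bn\le t\le n-bn$:*

*(i) If no break lies within $bn$ of $t$, then $\mathbb P(\Psi_{t,s}=1)\le2e^{-\ell}$.*

*(ii) If the only break within $bn$ of $t$ is at $t$, and its jump satisfies $|\gamma|_0\le s$ and $|\gamma|_2\ge C\rho(s,\ell)$, then $\mathbb P(\Psi_{t,s}=0)\le e^{-\ell}$.*

Multiplying $\ell$ by a constant changes $\rho(s,\ell)$ by at most a constant factor. For a known date, take $\ell$ to be a large constant. For an unknown date, take $\ell=\ell_n$ and sum over $t$ and $s$. This gives the main result.

**Corollary 1** (Minimax rate). *Let Assumptions 3.1 and 3.2 hold. Over any class of noise laws that satisfy Assumptions 3.3 and 3.4 and include Gaussian white noise of variance $\sigma^2$, the minimax separation rate is $\rho(s,\ell_{\mathcal T})$. For an unknown date, Step 1 has risk at most $3/n$ against $\mathcal H_A(s,C\rho(s,\log n))$, simultaneously for all $s$.*

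**Remark 1** (The regimes). Suppose the date is unknown and $\log p\asymp\log n$. Let $s_*=p^{(\alpha+1)/(2\alpha+1)}$. Then (1.2) gives the following orders.

| Sparsity | Order of $n^{2\alpha/(2\alpha+1)}\rho^2$ |
|---|---|
| $s\le s_*p^{-c}$, with $c>0$ fixed | $s(\log p)^{2\alpha/(2\alpha+1)}$ |
| $s\asymp s_*$ | $s\{(\log\log p)^2/\log p\}^{2\alpha/(2\alpha+1)}$ |
| $s\ge s_*(\log p)^{2\alpha/(2\alpha+1)}$ | $s_*\{\log n/\log(ep/s)\}^{\alpha/(2\alpha+1)}$ |

Consider $\alpha=2$ and jumps of equal size. Pooling does not improve the order $(\log n/n)^{2/5}$ of the detectable jump until about $p^{3/5}$ series are affected. When all series are affected, the order is $\{\log n/(n^2p)\}^{1/5}$.

**Remark 2** (The assumptions). The exponent $4\alpha$ cannot be increased. If $s=p=n^\nu$ with $\nu>4\alpha$, then (1.2) corresponds to jumps of size $o(n^{-\alpha})$, and such a jump coincides on the grid with an admissible trend. Some cross-sectional condition is also necessary, since $p$ identical copies of a series carry no more information than one. The test uses $\alpha$ and upper bounds on $L,\sigma,\kappa,\nu$, but no covariance estimate. Unlike [4], we give error bounds rather than limit distributions.

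**Theorem 3** (Multiple breaks). *Let Assumptions 3.1–3.4 hold and let $n$ be large. With probability at least $1-2/n$, every interval $[\hat\tau_i-bn,\hat\tau_i+bn]$ contains a break. Suppose also that the breaks lie in $[bn,n-bn]$, are more than $4bn$ apart, and satisfy $|\gamma^{(i)}|_2\ge C\rho(|\gamma^{(i)}|_0,\log n)$. Then, with probability at least $1-3/n$, we have $\hat K_0=K_0$ and $\max_i|\hat\tau_i-\tau_i|\le bn$.*

The last theorem concerns tests that depend on the data only through $\sum_t\mathbf w_tY_t\in\mathbb R^p$, for a deterministic $\mathbf w\in\mathbb R^n$. At a known date, this covers the gap vectors of [4, 13] with any kernel and bandwidth, aggregated across series in any way.

**Theorem 4** (One bandwidth is not enough). *In the setting of Theorem 1 with a known date, let $\Lambda_1=\log\{1+(p\bar s^{\,q})^{-1/2}\}$. For each $\xi\in(0,1)$ there are $c_\xi,s_0>0$ such that, for all large $n$, all $s\ge s_0$ and every $\mathbf w$, each such test has risk at least $1-\xi$ against $\mathcal H_A(s,c_\xi\sqrt s\,\delta(\Lambda_1))$.*

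For $s\ge s_*$ we have $\Lambda_1\asymp(p\bar s^{\,q})^{-1/2}\gtrsim M^{1/2}\Lambda(s,1)$. These tests therefore miss the minimax rate whenever $s_*\le s=o(p)$.

# Supplementary material

Throughout, $n$ is large, $y=\log(1+\Xi^{1/4})$ and $w_*=\lceil n^{\zeta/2}\rceil$.

## Appendix A: Some useful lemmas

**Lemma 1** (The rate). *(i) $\lambda_s\asymp y^2/M$. (ii) $y^2/M\le\ell/s+CM$. (iii) If $s$ is not pooled, then $H_s\lesssim\Lambda(s,\ell)$, with a constant depending on $C_2$.*

*Proof.* (i) If $\Xi\le e^2$, then $k=2$ and $\Xi^{1/2}\asymp y^2$. Otherwise $k\asymp\log\Xi\asymp y$ and $1\le\Xi^{1/k}\le e$.

(ii) We have $\Xi=(\ell/s)M\bar s^{\,1-q}$ and $1\le M\bar s^{\,1-q}\le e^{qM}$. Hence $y\le(\ell/s)^{1/4}+qM/4$. Square this, and use $M\ge1$ and $2\sqrt x\le x+1$.

(iii) It suffices to show $y^2/M\gtrsim M$. If $s<\ell$, then $\Xi\ge e^{M-1}$, so $y\gtrsim M$. If $C_2\lambda_s>k$, then $\Xi^{1/k}\le e$ gives $k>M/(eC_2)$. Thus $\lambda_s>M/(eC_2^2)$, and (i) applies. ∎

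**Lemma 2** (Gap statistics). *Suppose there is a jump $\gamma$ at $t$, possibly zero, and no other break within $4Rkw$ of $t$. Let $\tilde D$ be (2.1) with $\epsilon_u$ replaced by $\sum_{i<w_*}A_i\eta_{u-i}$. Then $\mathbb E\tilde D=\mathbb ED$ and*
$$|\mathbb ED_{j,m}(w)-\gamma_j|\le L(4kw/n)^\alpha,\qquad \operatorname{Var}\tilde D_{j,m}(w)\le4^R\sigma^2/w,$$
$$\|D_{j,m}(w)-\tilde D_{j,m}(w)\|_2^2\le4^R\sigma^2w_*^{-2\beta}/w.$$
*For fixed $j$ and $k$, the variables $\tilde D_{j,m}(w)$ are mutually independent as $m$ ranges over $1,\dots,k$ and $w$ ranges over integers that are at least $w_*$ and have successive ratios at least $B$.*

*Proof.* An $R$th difference of $f_j$ with step $h$ is an integral over $[0,h]^{R-1}$ of first differences of $f_j^{(R-1)}$. Its absolute value is therefore at most $Lh^\alpha$. The jump at $t$ contributes exactly $\gamma_j$, and other breaks contribute zero.

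For a block $J$ of length $w$, we have $\|\sum_{u\in J}A_{i,j,\cdot}\eta_{u-i}\|_2=\sqrt w\,|A_{i,j,\cdot}|_2$. The triangle inequality and Assumption 3.4 give both second-moment bounds.

Distinct blocks of length $w$ are separated by at least $w$ time points. All their points are at distance between $kw$ and $4Rkw$ from $t$. If $w'\le w/B$, then $4Rkw'\le kw/2$. So any two blocks are at least $w_*$ apart, and their truncated noises use disjoint innovations. ∎

**Lemma 3** (Extrapolation). *For $\vartheta>0$ and an integer $d\ge0$, define a signed measure on $[-\pi,\pi]$ by*
$$\mu(\mathrm d\omega)=\frac1{2\pi}\sum_{|r|\le d}\cosh(r\vartheta)\cos(r\omega)\,\mathrm d\omega .$$
*It has mass one and total variation $\|\mu\|\le\sum_{|r|\le d}\cosh(r\vartheta)$. For all integers $i_1,\dots,i_k\ge0$,*
$$\Delta(\mathbf i):=1-\int\prod_{m=1}^k\frac{\cos(i_m\omega)}{\cosh(i_m\vartheta)}\,\mu(\mathrm d\omega)$$
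*lies in $[0,1]$. It vanishes if $|\mathbf i|:=\sum_mi_m\le d$.*

*Proof.* The total variation bound is immediate. By orthogonality, $\int\cos(r\omega)\,\mathrm d\mu=\cosh(r\vartheta)\mathbf 1\{|r|\le d\}$ for integer $r$. Let $W=\sum_m\pm i_m$, with independent fair signs. Then $\prod_m\cos(i_m\omega)=\mathbb E\cos(W\omega)$, and likewise for $\cosh$. Hence
$$\Delta(\mathbf i)=\frac{\mathbb E[\cosh(W\vartheta)\mathbf 1\{|W|>d\}]}{\mathbb E\cosh(W\vartheta)}.\qquad∎$$

**Lemma 4** (Sparse mixtures). *Let $G$ be a vector and $(F_\omega)$ a bounded measurable family of vectors. Let $\mu=\mu_+-\mu_-$ have mass one, and let $0<\varpi\le1/(4\|\mu\|)$. Write $[x]$ for the law of $\pm x$ with a fair sign. Then*
$$\Pi_0=\varpi\!\int[F_\omega]\,\mathrm d\mu_++(1-\varpi\|\mu_+\|)[0],$$
$$\Pi_1=\varpi[G]+\varpi\!\int[F_\omega]\,\mathrm d\mu_-+(1-\varpi\|\mu_+\|)[0]$$
*are probability measures. Their convolutions $P_0,P_1$ with $N(0,I)$ satisfy*
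$$\chi^2(P_1,P_0)\le\frac43\varpi^2\sum_{k=2,4,\dots}\frac1{k!}\Big|G^{\otimes k}-\int F_\omega^{\otimes k}\,\mathrm d\mu\Big|_2^2 .$$

*Proof.* Both masses are one because $\|\mu_+\|=1+\|\mu_-\|$. Since $P_0\ge\frac34N(0,I)$, the divergence is at most
$$\frac43\iint e^{x^\top x'}\,\mathrm d(\Pi_1-\Pi_0)(x)\,\mathrm d(\Pi_1-\Pi_0)(x').$$
Expand the exponential. The constant term and the odd terms vanish. ∎

## Appendix B: Proof of the lower bound

**Proof of Theorem 1.** Rescale so that $\sigma=1$. Put $\ell=\ell_{\mathcal T}$, $\lambda=c_*\Lambda(s,\ell)$, $\delta=\delta(\lambda)$ and $h=(C_3\delta/L)^{1/\alpha}$. The constant $C_3$ is fixed in Step 1. The constant $c_*\le1$ is chosen last, and no constant $C$ below depends on it.

*Step 1. Decomposing a jump.* Lemma 1(ii) gives $h\lesssim(\log n/n)^{1/(2\alpha+1)}$. Attach to each date $\tau$ the window of radius $h$ about $u_\tau=(\tau+1/2)/n$. For an unknown date, choose $N\ge n^{1/(2\alpha+2)}$ dates in $\mathcal T$ with disjoint windows. For a known date, $N=1$.

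Let $K$ be a smooth even function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Put
$$\psi(u)=\tfrac12\operatorname{sign}(u)K(u),\qquad g(u)=\psi(u)-\psi(2u).$$
Then $g$ is smooth, $|g|\le1/2$, and $g$ vanishes with all its derivatives outside $\{1/4<|u|<1\}$. The function $\psi(u)-\mathbf 1\{u>0\}$, $u\neq0$, extends to a smooth function with bounded derivatives. In the window of $\tau$, set
$$G(u)=\delta\,\psi\{(u-u_\tau)/h\},\qquad g_i(u)=\delta\,g\{2^i(u-u_\tau)/h\},\quad i\ge0.$$
Thus $G$ is a jump of size $\delta$ at $\tau$ plus a smooth function.

We use the same symbols for the vectors of values on the grid. We discard the $g_i$ that vanish on the grid, which leaves finitely many. For every $x>0$, at most $4nx$ grid points lie within $x$ of $u_\tau$. As $\delta^2nh=C\lambda$, we obtain
$$G=\sum_ig_i,\qquad |G|_2^2\le C\lambda,\qquad |g_i|_2^2\le C\lambda2^{-i}.\tag{B.1}$$

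Consider any sum, over windows and scales, of terms $x_ig_i$ with $|x_i|\le2\cdot2^{-i\alpha}$. Each term has Hölder constant at most $C\delta h^{-\alpha}$. At each point, at most two terms have a nonzero value or derivative. Hence the sum also has Hölder constant at most $C\delta h^{-\alpha}$, and so does the smooth part of $G$. Choose $C_3$ so that every such sum, with or without the smooth part of one $\pm G$ added, satisfies Assumption 3.1.

We use the following standard bound. Let $\mathbb Q_0$ be a mixture over the null. Let $\mathbb Q_1$ be a mixture whose prior gives the alternative mass at least $1-\xi/2$. If $\chi^2(\mathbb Q_1,\mathbb Q_0)\le\xi^2$, then every test has risk at least $1-\xi$.

*Step 2. Two simple cases.* In both cases $\mathbb Q_0$ has mean zero.

Suppose $y^2/M\le2\ell/s$. Give the first $s$ series the mean $G$ in a uniformly chosen window. The jump has norm $\sqrt s\,\delta$, and the divergence is
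$$(e^{s|G|_2^2}-1)/N\le(e^{Cc_*\ell}-1)/N .\tag{B.2}$$
For either choice of $\mathcal T$, this is at most $\xi^2$ when $c_*$ is small and $n$ is large.

Suppose $s\le s_0$, where $s_0=s_0(\xi)$ is fixed in Step 4. Give one uniformly chosen series the mean $G$ in a uniformly chosen window. The jump has norm $\delta\ge\sqrt{s/s_0}\,\delta$. By Lemma 1(ii), the divergence is at most $\{(pe^\ell)^{Cc_*}-1\}/(Np)$, which is again at most $\xi^2$.

We may now assume $s>s_0$ and $y^2/M>2\ell/s$. Lemma 1(ii) then gives $y^2/M\le CM$. For small $c_*$, therefore,
$$\lambda\le M,\qquad x^2:=\lambda M\le2c_*y^2.\tag{B.3}$$

*Step 3. Matching moments across scales.* Apply Lemma 3 with $\vartheta=\alpha\log2$ and $d=\lfloor\alpha^{-1}\log_2(1/\bar s)\rfloor$. Then $\|\mu\|\le C_\alpha/\bar s$ for some $C_\alpha\ge4$ depending only on $\alpha$. Apply Lemma 4 with $\varpi=\bar s/(4C_\alpha)$ and
$$F_\omega=\sum_i\frac{\cos(i\omega)}{\cosh(i\vartheta)}\,g_i .$$
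These are admissible trends by Step 1. By (B.1),
$$G^{\otimes k}-\int F_\omega^{\otimes k}\,\mathrm d\mu=\sum_{|\mathbf i|>d}\Delta(\mathbf i)\,g_{i_1}\otimes\dots\otimes g_{i_k}.$$
In each entry at most $2^k$ summands are nonzero. So the squared norm is at most $(C\lambda)^k\sum_{|\mathbf i|>d}2^{-|\mathbf i|}$.

The number $2^{-k}\sum_{|\mathbf i|>d}2^{-|\mathbf i|}$ is the probability that a fair coin shows more than $d$ tails before its $k$th head. This is the probability of fewer than $k$ heads in $d+k$ tosses. Thus, for $k\ge2$,
$$\sum_{|\mathbf i|>d}2^{-|\mathbf i|}=2^{-d}\sum_{r<k}\binom{d+k}r\le2^{-d}\Big\{\frac{e(d+k)}{k-1}\Big\}^{k-1}\le C^k\bar s^{\,1/\alpha}\Big(1+\frac{M^{k-1}}{k!}\Big).$$
The last step uses $d\lesssim M$ and $k^{k-1}\ge k!$. Lemma 4 now gives
$$\chi^2(P_1,P_0)\le\bar s^{\,q}\sum_{k\ge2}\Big\{\frac{(C\lambda)^k}{k!}+\frac{(Cx^2)^k}{M(k!)^2}\Big\}\le\frac{C\bar s^{\,q}}{M}x^4e^{Cx}.$$
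Here we used $\lambda\le x$ and $\lambda^2\le x^4/M$, which follow from (B.3) and $M\ge1$. Finally, $p\bar s^{\,q}/M=\ell/\Xi$ and $\Xi=(e^y-1)^4\ge y^4e^{2y}$. For small $c_*$, (B.3) yields
$$p\,\chi^2(P_1,P_0)\le Cc_*\ell .\tag{B.4}$$

*Step 4. The priors.* Under $\mathbb Q_0$, draw the mean of each series in each window independently from $\Pi_0$. The mean is zero elsewhere. Under $\mathbb Q_1$, do the same but use $\Pi_1$ in one uniformly chosen window. All trends are admissible by Step 1.

The likelihood ratios of different windows are independent under $\mathbb Q_0$ and have mean one. Hence
$$\chi^2(\mathbb Q_1,\mathbb Q_0)=\frac{\{1+\chi^2(P_1,P_0)\}^p-1}{N}.$$
By (B.4), this obeys the bound in (B.2).

Under $\mathbb Q_1$, the number of jumping series is binomial with mean $s/(4C_\alpha)$. By Chebyshev's inequality, it lies in $[s/(8C_\alpha),s]$ with probability at least $1-16C_\alpha/s$. This is at least $1-\xi/2$ if $s_0=32C_\alpha/\xi$. On that event the jump is $s$-sparse, with norm at least $\delta\sqrt{s/(8C_\alpha)}$. ∎

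## Appendix C: Proofs of the upper bounds

Fix $t$. Let $\gamma$ be the jump at $t$, possibly zero, and assume there is no other break within $bn$. Write $|\gamma|_{(1)}\ge\dots\ge|\gamma|_{(p)}$ for its ordered absolute entries.

**Lemma 5** (Block lengths). *All block lengths used are integers that are at least $w_*$, and $b\lesssim(\log n/n)^{1/(2\alpha+1)}$.*

*Proof.* In every test $k\lesssim\log n$, and the argument of $\delta(\cdot)$ is $O(\log n)$. This gives the bound on $b$. The counting tests have $w\gtrsim n^{2\alpha/(2\alpha+1)}/\log n$, which exceeds $w_*$.

For the product test, $w_0\gtrsim n\delta^{1/\alpha}/k$ and $B^{-i_*}\gtrsim\bar s^{\,1/(\alpha k)}$. Also
$$\lambda\bar s^{\,q/k}\ge(\ell M/p)^{1/k}/M\ge p^{-1/2}/M .$$
Therefore
$$w_{i_*}\gtrsim k^{-1}\big(n^{2\alpha}\lambda\bar s^{\,q/k}\big)^{1/(2\alpha+1)}\gtrsim n^\zeta/\log^2n .$$
Since $\nu<B/2$, we have $B^z\le(ep)^{\zeta/(2B)}\lesssim n^{\zeta/4}$. Hence $w_{i_*+z}\ge w_*$. The lengths used are thus positive powers of $B$. ∎

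**Lemma 6** (Counting tests). *Let $C_1$ be large. If $\gamma=0$, the probability that some counting test rejects is at most $e^{-\ell}$. If $|\gamma|_{(r)}\ge\delta_r$, the $r$th test rejects with probability at least $1-e^{-\ell}$. If $|\gamma|_{(r)}<\delta_r$ for all $r$, then*
$$\sum_{i\le r}|\gamma|_{(i)}^2\le(2\alpha+1)\,r\delta_r^2\qquad\text{for all }r.\tag{C.1}$$

*Proof.* Fix $r$ and let $Z_j=\#\{m:|D_{j,m}-\mathbb ED_{j,m}|\ge\delta_r/4\}$. By Lemma 2, $N_j\le Z_j$ if $\gamma_j=0$, and $N_j\ge k-Z_j$ if $|\gamma_j|\ge\delta_r$.

We have $w\delta_r^2\ge cC_1$. For large $C_1$, Chebyshev's inequality gives
$$\mathbb P(|\tilde D-\mathbb E\tilde D|\ge\delta_r/8)\le1/(8e),\qquad \mathbb P(|D-\tilde D|\ge\delta_r/8)\le w_*^{-2\beta}.$$
Moreover $k\ge8$, $e^k\lesssim n^{16\kappa(\nu+1)}$ and $w_*^{-2\beta}\le n^{-17\kappa(\nu+1)}$. By independence of the $\tilde D_{j,m}$,
$$\mathbb Ee^{Z_j}\le(1+1/8)^k+ke^kw_*^{-2\beta}\le e^{k/8}+1\le e^{k/4}.$$
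For any set $V$ of $r$ series, Assumption 3.3 and Markov's inequality give
$$\mathbb P\Big(\sum_{j\in V}Z_j\ge rk/2\Big)\le e^{-rk/(4\kappa)}\le e^{-2rH_r}.$$
This proves the power claim. The size is at most $\sum_r\binom pre^{-2rH_r}\le\sum_re^{-r-2\ell}\le e^{-\ell}$.

Finally, $rH_r$ is nondecreasing in $r$, so $\delta_i\le(r/i)^{1/q}\delta_r$ for $i\le r$. Summing the squares proves (C.1), since $1-2/q=1/(2\alpha+1)$. ∎

Fix $C_1$ from now on.

**Lemma 7** (Products). *Let $C_2$ be large and $s$ pooled. Put $a=\ell/s$ and $\theta_j=|\gamma_j|/\delta$. Then*
$$\log\mathbb Ee^{\pm\phi(aU_j)}\le3\ell/p\qquad\text{if }\gamma_j=0,\tag{C.2}$$
$$\log\mathbb Ee^{-\phi(aU_j)}\le a(2-\theta_j^2/4)+1/p\qquad\text{if }|\gamma_j|<\delta_\ell .\tag{C.3}$$

*Proof.* Constants $C$ in this proof do not depend on $C_2$. Assume $|\gamma_j|<\delta_\ell$ and drop the index $j$. Let $X_{m,i}=D_m(w_i)/\delta$, and define $\tilde X$ and $\tilde U$ from $\tilde D$ in the same way.

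*Step 1. The mean.* By Lemma 2, $\mathbb E\tilde X_{m,i}$ is within $B^{-\alpha i}/8$ of $\gamma_j/\delta$. The factors in each product are independent, $k$ is even, and $B^{-\alpha ki_*}\le\bar s$. Hence
$$|\mathbb E\tilde U|\le\bar s\ \text{ if }\theta=0,\qquad \mathbb E\tilde U\ge-4^{-k}\ \text{ always},\qquad \mathbb E\tilde U\ge(7\theta/8)^k\ \text{ if }\theta\ge1.\tag{C.4}$$
For the middle bound, the means share a sign if $\theta\ge1/8$, and are at most $1/4$ in absolute value otherwise.

*Step 2. The second moment.* The variance of $\tilde X_{m,i}$ is at most $v_i:=4^R\sigma^2/(\delta^2w_i)=v_0B^i$, where $v_0\asymp k/\lambda$. Put
$$\Gamma=1+\sum_{i\ge0}(1+\theta)^2/v_i\le1+C(1+\theta)^2\lambda/k .$$
By independence and Cauchy–Schwarz, the second-moment matrix of $(\tilde X_{m,i})_i$ is at most $\Gamma\operatorname{diag}(v_i)$ in the positive semidefinite order. These vectors are independent over $m$. Taking Kronecker products gives
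$$\mathbb E\tilde U^2\le Q:=\Gamma^kv_0^kB^{ki_*}/|\mathcal I|.$$
Now $B^{ki_*}\le C^k\bar s^{\,-1/\alpha}$ and $|\mathcal I|\ge(cM/k)^{k-1}$. By the definitions of $\lambda$ and $\Xi$,
$$aQ\le aM\bar s^{\,-1/\alpha}\Big(\frac{C\Gamma k^2}{\lambda M}\Big)^k=\bar s\Big(\frac{C\Gamma}{C_2}\Big)^k.\tag{C.5}$$

If $\theta\le1$, then $\Gamma\le C$ because $\lambda\le k$. If $\theta>1$, then $|\gamma_j|<\delta_\ell$ gives $\theta^2\lambda\le\theta^q\lambda\le C_1H_\ell$. The identity $p/\ell=M/(\Xi\bar s^{\,q})$ gives $H_\ell\le CM+\log_+(1/\Xi)$. Since $k=2$ when $\Xi<1$, and $\Xi^{1/k}\le e$ always,
$$(\theta\lambda/k)^2\le C_1H_\ell\lambda/k^2=C_1C_2\,\Xi^{1/k}H_\ell/M\le CC_2 .$$
In both cases $\Gamma\le C\sqrt{C_2}\,(\theta\vee1)$. For large $C_2$, (C.5) becomes
$$aQ\le\bar s\,\{(\theta\vee1)/2\}^k.\tag{C.6}$$

We also have $a^2Q\le1$. For $\theta<1$, this follows from (C.6) and $a\le1$. For $\theta\ge1$, (C.4) and (C.6) give $\mathbb E\tilde U\ge aQ$, so $Q\ge(\mathbb E\tilde U)^2\ge a^2Q^2$.

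*Step 3. Removing the truncation.* Put $\varsigma=w_*^{-2\beta/3}$. Let $E$ be the event that $|X_{m,i}-\tilde X_{m,i}|\le\varsigma\sqrt{v_i}$ for all pairs $(m,i)$ used. There are at most $k(2z+1)\lesssim\log n$ pairs, so Lemma 2 gives $\mathbb P(E^c)\lesssim\varsigma\log n$. On $E$,
$$\Big|\prod_mX_{m,i_m}-\prod_m\tilde X_{m,i_m}\Big|\le\prod_m\big(|\tilde X_{m,i_m}|+\varsigma\sqrt{v_{i_m}}\big)-\prod_m|\tilde X_{m,i_m}| .$$
Use independence, $\mathbb E|\tilde X_{m,i}|\le\sqrt{\Gamma v_i}$ and $|\mathcal I|\le e^{zk}\le ep$. This gives
$$a\,\mathbb E\{|U-\tilde U|\mathbf 1_E\}\le(a^2Q|\mathcal I|)^{1/2}\{(1+\varsigma)^k-1\}\lesssim\sqrt p\,k\varsigma .$$
The functions $e^{\pm\phi}$ are bounded by 2 and are 2-Lipschitz. Since $\varsigma\le n^{-5(\nu+1)}$, replacing $U$ by $\tilde U$ changes their expectations by at most $1/p$. By (2.3),
$$\log\mathbb Ee^{\pm\phi(aU)}\le\pm a\mathbb E\tilde U+a^2Q/2+1/p .$$

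If $\theta=0$, the right side is at most $3a\bar s/2+1/p\le3\ell/p$. This proves (C.2).

For (C.3), use (C.4) and (C.6) to bound $-a\mathbb E\tilde U+a^2Q/2$. If $\theta<1$, it is at most $a$. If $\theta\ge1$, it is at most $-(a/2)(7\theta/8)^k$, which is negative, and is at most $-a\theta^2/4$ when $\theta\ge2$. In every case it is at most $a(2-\theta^2/4)$. ∎

**Proof of Theorem 2.** The bound on $b$ is in Lemma 5.

(i) By Assumption 3.3 and (C.2), $\mathbb Ee^{S/\kappa}\le e^{3\ell/\kappa}$. So the product test rejects with probability at most $e^{-\ell}$. Add the size bound of Lemma 6.

(ii) By Lemma 6, we may assume that $|\gamma|_{(r)}<\delta_r$ for all $r$. If $s$ were not pooled, (C.1) with $r=s$ and Lemma 1(iii) would give $|\gamma|_2\lesssim\rho(s,\ell)$. This is impossible when the constant in the theorem is large. So $s$ is pooled.

We first show that the $\ell$ largest entries of $\gamma$ have squared norm $O(s\delta^2)$. By (C.1), it suffices to bound $\ell\delta_\ell^2/(s\delta^2)$. Since $\Xi=M(\ell/s)^q(p/\ell)^{q-1}$,
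$$\Big(\frac{\ell\delta_\ell^2}{s\delta^2}\Big)^{q/2}=\frac{C_1}{C_2k^2}\,\Xi^{1/2-1/k}M^{1/2}H_\ell\Big(\frac\ell p\Big)^{(q-1)/2}.\tag{C.7}$$
If $k=2$, the factor involving $\Xi$ equals one. If $k>2$, then $\Xi>1$, so $C_2\lambda_s\le k$ forces $k\le M/2$. In that case $\Xi^{1/2}\le e^{k/2}\le(ep/\ell)^{1/4}$. Also $M\le H_\ell$ and $q>2$. Thus (C.7) is at most $CH_\ell^{3/2}(\ell/p)^{1/4}\le C$.

Let $V$ be the set of the remaining $p-\ell$ series. Lemma 1(i) gives $\sqrt s\,\delta\lesssim\rho(s,\ell)$. Taking the constant in the theorem large, we therefore have
$$\sum_{j\in V}\theta_j^2\ge4(2\kappa+9)s .$$
Apply $|\phi|\le1$ outside $V$. Inside $V$, apply (C.2) to the series without a jump, and (C.3) to the at most $s$ others. This yields
$$\sum_{j=1}^p\log\mathbb Ee^{-\phi(aU_j)}\le\ell+3\ell+2\ell-\frac{\ell}{4s}\sum_{j\in V}\theta_j^2\le-(2\kappa+3)\ell .$$
By Assumption 3.3 and Markov's inequality,
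$$\mathbb P\{S<(\kappa+3)\ell\}\le e^{(\kappa+3)\ell/\kappa}\,\mathbb Ee^{-S/\kappa}\le e^{-\ell}.\qquad∎$$

**Proof of Theorem 3.** Sum the bound of Theorem 2(i) over $t$ and $s$. Except on an event of probability at most $2npe^{-\ell_n}\le2/n$, every point of $\mathcal A$ is within $bn$ of a break. This proves the first claim.

Under the additional conditions, Theorem 2(ii) shows that all breaks belong to $\mathcal A$, except on an event of probability at most $ne^{-\ell_n}\le1/n$. Outside both events, $\mathcal A$ consists of $K_0$ nonempty clusters. Each has diameter at most $2bn$, and different clusters are more than $2bn$ apart. Step 2 records exactly one point from each. ∎

## Appendix D: Proof of the single-bandwidth bound

**Proof of Theorem 4.** We may take $\sigma=1$ and $|\mathbf w|_2=1$. Construct $G$ and $g_i$ as in Appendix B, with $\lambda=c_*\Lambda_1$. Put
$$\theta=|\mathbf w^\top G|,\qquad \theta_0=\max_i2^{-i\alpha}|\mathbf w^\top g_i| .$$
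The test sees $p$ independent normal variables of unit variance. By Step 1 of Appendix B, every mean in $[-\theta_0,\theta_0]$ arises from an admissible trend without a jump. The means $\pm\theta$ arise from admissible trends with jumps of size $\delta(\lambda)$. If $\theta\le\theta_0$, the risk is therefore at least one.

Otherwise put $\varrho=\theta/\theta_0>1$, which is finite by (B.1). Summing two geometric series gives
$$\theta\le\sum_{i\in\mathbb Z}\min\{\theta_02^{i\alpha},\,C\sqrt\lambda\,2^{-i/2}\}\le C\theta_0^{1/(2\alpha+1)}\lambda^{\alpha/(2\alpha+1)}.$$
Equivalently, $\theta^2\le C\lambda(2\varrho)^{-1/\alpha}$.

Apply Lemma 3 with $\cosh\vartheta=\varrho$ and $d=\lfloor\log(1/\bar s)/\log(2\varrho)\rfloor$. Then $\|\mu\|\le4(2\varrho)^d\le4/\bar s$. Apply Lemma 4 in dimension one, with $\theta$ in place of $G$, $F_\omega=\theta_0\cos\omega$ and $\varpi=\bar s/(4C_\alpha)$.

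By Lemma 3 with all $i_m=1$, the $k$th moment difference lies in $[0,\theta^k]$ and vanishes for $k\le d$. For $k>d$ we have $(2\varrho)^{-k}\le\bar s$. Hence
$$p\,\chi^2(P_1,P_0)\le p\bar s^{\,2}\sum_{k\ge2,\ k>d}\frac{\theta^{2k}}{k!}\le Cp\bar s^{\,q}\lambda^2e^{C\lambda}.$$
Since $(p\bar s^{\,q})^{-1}=(e^{\Lambda_1}-1)^2\ge\Lambda_1^2e^{\Lambda_1}$, this is at most $Cc_*^2$ for small $c_*$. Step 4 of Appendix B, with $N=1$, completes the proof. ∎
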